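# A direct proof that quadratic growth of augmented Lagrangians characterizes second-order sufficiency

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Consider a feasible point of a nonlinear program with twice continuously differentiable data and a polyhedral abstract constraint. Fernández proved that, for large penalty parameters, quadratic growth of the classical augmented Lagrangian at this point is equivalent to the second-order sufficient optimality condition, and that of the sharp augmented Lagrangian to its weak version. We give one short proof of both equivalences, with no constraint qualification. Apart from Taylor's formula, one implication uses a convergent subsequence and the other a separating hyperplane.

**KEYWORDS**

Augmented Lagrangian; sharp augmented Lagrangian; quadratic growth; second-order optimality conditions

**AMS CLASSIFICATION**

90C46; 90C30

## 1. Introduction

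The local analysis of multiplier methods relies on the quadratic growth of the augmented Lagrangian in the primal variable [1]. For the classical augmented Lagrangian, this growth has long been known to follow from the second-order sufficient optimality condition (SOSC) [2, Theorem 7.4]. Fernández [3, Theorems 5.1 and 5.2] showed that the two properties are equivalent. He also showed that growth of the sharp augmented Lagrangian is equivalent to the weak condition (WSOSC), in which the multiplier may depend on the critical direction.

The proof in [3] passes to an auxiliary second-order cone program. It verifies Robinson's constraint qualification for that program, computes its multipliers, and transfers the second-order conditions to it by two compactness arguments. It then applies the general sufficient and necessary conditions of [4, Theorems 3.63 and 3.45], the latter involving second-order tangent sets. A further step extends the growth estimate from small constraint residuals to arbitrary ones.

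For the classical augmented Lagrangian, the equivalence was also obtained by Mohammadi, Mordukhovich and Sarabi [5, Theorem 8.4] and by Hang and Sarabi [6, Theorem 4.1]. These results cover wider classes of problems and rest on the calculus of second subderivatives. They do not treat the sharp Lagrangian. The closest earlier results for the latter are the second-order conditions for exact penalties and convex composite functions in [7–9] and [4, Theorem 3.113].

Here we prove both theorems of [3] directly from the infimum that defines the augmented Lagrangians. For sufficiency, we let the penalty parameter diverge along a sequence that violates growth. This forces the residuals to be negligible, so one limit produces a critical direction that contradicts the hypothesis. For necessity, we move the point and a slack variable along independent parabolas. Since they need not satisfy the nonlinear constraint, no regularity condition is involved, and one separation gives the multiplier together with its Hessian inequality. No optimality theorem, of first or second order, is invoked.

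The individual devices are classical. Normalizing a violating sequence is the standard proof of second-order sufficiency [10], and related arguments by contradiction appear in [11] for exact penalties and in [12] for augmented Lagrangians. The use of parabolic arcs followed by duality is due to Ben-Tal and Zowe [8,13]. Our contribution is the observation that, applied to the defining infimum, these devices prove the whole result for both Lagrangians at once.

Section 2 fixes the setting and Section 3 records the separation argument. The two theorems are proved in Section 4. Section 5 gives two by-products, and Section 6 contains some final comments.

## 2. Setting and notation

Let $f:\mathbb R^n\to\mathbb R$ and $g:\mathbb R^n\to\mathbb R^m$ be twice continuously differentiable, let $\Omega\subset\mathbb R^n$ be a convex polyhedron, and let $Q^\circ=\{0\}^l\times\mathbb R_-^{m-l}$. The problem is

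$$
\text{minimize } f(x)\quad\text{subject to}\quad g(x)\in Q^\circ,\ \ x\in\Omega. \tag{1}
$$

Throughout, $\bar x$ is a feasible point of (1), norms are Euclidean, and $B(\mu,r)$ is the closed ball with center $\mu$ and radius $r$. We abbreviate the tangent cones as

$$
X=\mathcal T_\Omega(\bar x),\qquad Y=\mathcal T_{Q^\circ}(g(\bar x)).
$$

They are obtained from the linear systems describing $\Omega-\bar x$ and $Q^\circ-g(\bar x)$ by deleting the inequalities that are inactive at the origin. Hence they are closed convex cones, and

$$
\Omega-\bar x\subset X,\qquad Q^\circ-g(\bar x)\subset Y,\qquad\text{with equality near the origin.} \tag{2}
$$

Put

$$
L(x,\nu)=f(x)+\langle\nu,g(x)\rangle,\qquad q_\nu(u)=\frac12\Big\langle\frac{\partial^2L}{\partial x^2}(\bar x,\nu)u,u\Big\rangle .
$$

The set $\mathcal M(\bar x)$ of Lagrange multipliers consists of those $\nu$ with $-\frac{\partial L}{\partial x}(\bar x,\nu)\in\mathcal N_\Omega(\bar x)$ and $\nu\in\mathcal N_{Q^\circ}(g(\bar x))$. These normal cones are the polars of $X$ and $Y$, so

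$$
\nu\in\mathcal M(\bar x)\iff \Big\langle\frac{\partial L}{\partial x}(\bar x,\nu),w\Big\rangle\ge0\ge\langle\nu,z\rangle\quad\forall (w,z)\in X\times Y. \tag{3}
$$

The critical cone is

$$
\mathcal C(\bar x)=\{u\in X\mid \langle f'(\bar x),u\rangle\le0,\ g'(\bar x)u\in Y\},
$$

and the two second-order conditions are as follows.

- *SOSC holds at $\bar x$ for $\mu$* if $\mu\in\mathcal M(\bar x)$ and $q_\mu(u)>0$ for every $u\in\mathcal C(\bar x)\setminus\{0\}$.
- *WSOSC holds at $\bar x$* if for every $u\in\mathcal C(\bar x)\setminus\{0\}$ there is $\nu\in\mathcal M(\bar x)$ with $q_\nu(u)>0$.

For $\mu\in\mathbb R^m$ and $r>0$, the sharp ($s=1$) and classical ($s=2$) augmented Lagrangians are

$$
\bar L_s(x;\mu,r)=\inf\Big\{f(x)+\langle\mu,p\rangle+\frac rs\|p\|^s\ \Big|\ g(x)-p\in Q^\circ\Big\}. \tag{4}
$$

The quadratic growth condition with constant $\gamma>0$ is

$$
\bar L_s(x;\mu,r)\ge f(\bar x)+\gamma\|x-\bar x\|^2\quad\text{for all }x\in\Omega\text{ near }\bar x. \tag{5}
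$$

Feasibility of $\bar x$ is used tacitly in [3, Theorem 5.2], and it cannot be omitted. For example, take $\Omega=\mathbb R$, $f=0$ and the constraint $x-1=0$. Then (5) holds at $\bar x=0$ with $\mu=0$, although this point has no Lagrange multiplier.

## 3. Auxiliary lemma

We use the separation theorem in its basic form: if $D$ and $E$ are disjoint nonempty convex subsets of a Euclidean space, then $\sup_D\ell\le\inf_E\ell$ for some nonzero linear form $\ell$ [14, Theorems 11.1 and 11.3]. It has the following standard consequence, of Hahn–Banach type.

**Lemma 3.1.** *Let $E\subset\mathbb R\times\mathbb R^m$ be nonempty and convex, and let $\rho\ge0$. If $\alpha+\rho\|b\|\ge0$ for all $(\alpha,b)\in E$, then there is $\eta\in B(0,\rho)$ such that $\alpha+\langle\eta,b\rangle\ge0$ for all $(\alpha,b)\in E$.*

**Proof.** Separate $E$ from the open convex cone $D=\{(\alpha,b)\mid\alpha+\rho\|b\|<0\}$. Since $D$ is a cone, $\sup_D\ell=0$, so $\ell\ge0$ on $E$. Since $(-1,0)$ is an interior point of $D$, we have $\ell(-1,0)<0$, and after scaling $\ell(\alpha,b)=\alpha+\langle\eta,b\rangle$. Finally, $(-\rho\|\eta\|,\eta)$ lies in the closure of $D$, which gives $\|\eta\|^2\le\rho\|\eta\|$. $\square$

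## 4. Sufficiency and necessity

We begin with the passage from second-order conditions to growth, which is [3, Theorem 5.1].

**Theorem 4.1.** *Let $\bar x$ be feasible for (1) and let $\mu\in\mathbb R^m$. Assume one of the following:*

1. *$s=2$ and SOSC holds at $\bar x$ for $\mu$;*
2. *$s=1$ and WSOSC holds at $\bar x$.*

*Then there are $\bar r>0$ and $\gamma>0$ such that (5) holds for all $r\ge\bar r$, on a neighborhood independent of $r$.*

**Proof.** Since $\bar L_s$ is nondecreasing in $r$, it suffices to obtain (5) for one pair $(r,\gamma)$. Suppose that it fails for $(r,\gamma)=(sk,1/k)$, for every $k\ge1$. Then there are $x_k\in\Omega$ and $p_k\in\mathbb R^m$ such that $t_k:=\|x_k-\bar x\|\le1/k$, $y_k:=g(x_k)-p_k\in Q^\circ$ and

$$
f(x_k)-f(\bar x)+\langle\mu,p_k\rangle+k\|p_k\|^s<t_k^2/k. \tag{6}
$$

By (2), $x_k-\bar x\in X$ and $y_k-g(\bar x)\in Y$. So for each fixed $\nu\in\mathcal M(\bar x)$, the two inequalities in (3) and Taylor's formula give

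$$
f(x_k)-f(\bar x)+\langle\nu,p_k\rangle\ \ge\ L(x_k,\nu)-L(\bar x,\nu)\ \ge\ q_\nu(x_k-\bar x)+o(1)\,t_k^2. \tag{7}
$$

There is a constant $c>0$ such that

$$
(k-c)\|p_k\|^s<c\,t_k^s\quad\text{for all }k. \tag{8}
$$

For $s=1$ this follows from (6), because $f$ is Lipschitz on $B(\bar x,1)$. For $s=2$ it follows by subtracting (7), with $\nu=\mu$, from (6).

By (8), $t_k>0$ for $k>c$ and $p_k/t_k\to0$. Pass to a subsequence along which $(x_k-\bar x)/t_k$ converges to a unit vector $u\in X$. Then $g'(\bar x)u=\lim\,(y_k-g(\bar x))/t_k\in Y$. Dropping the term $k\|p_k\|^s$ from (6) and dividing by $t_k$, we also get $\langle f'(\bar x),u\rangle\le0$. Thus $u\in\mathcal C(\bar x)\setminus\{0\}$.

The hypothesis now provides $\nu\in\mathcal M(\bar x)$ with $q_\nu(u)>0$, where $\nu=\mu$ if $s=2$. In both cases $\langle\nu-\mu,p_k\rangle\le k\|p_k\|^s$ for large $k$, so the left side of (7) is at most the left side of (6). Therefore

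$$
q_\nu(x_k-\bar x)+o(1)\,t_k^2<t_k^2/k.
$$

Dividing by $t_k^2$ and taking limits yields $q_\nu(u)\le0$, a contradiction. $\square$

The converse is [3, Theorem 5.2].

**Theorem 4.2.** *Let $\bar x$ be feasible for (1), and suppose that (5) holds for some $\mu\in\mathbb R^m$, $r>0$ and $\gamma>0$.*

1. *If $s=2$, then $\mu\in\mathcal M(\bar x)$ and SOSC holds at $\bar x$ for $\mu$.*
2. *If $s=1$, then $\mathcal M(\bar x)\cap B(\mu,r)\ne\emptyset$ and WSOSC holds at $\bar x$.*

**Proof.** Let $\rho=r$ if $s=1$, and $\rho=0$ if $s=2$. Since $0\in\mathcal C(\bar x)$, both items follow from the claim

$$
\forall u\in\mathcal C(\bar x)\quad\exists\,\nu\in\mathcal M(\bar x)\cap B(\mu,\rho):\qquad q_\nu(u)\ge\gamma\|u\|^2. \tag{9}
$$

Fix $u\in\mathcal C(\bar x)$. For any $(w,z)\in X\times Y$ and all small $t>0$, (2) gives

$$
x_t:=\bar x+tu+t^2w\in\Omega,\qquad y_t:=g(\bar x)+t\,g'(\bar x)u+t^2z\in Q^\circ .
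$$

By Taylor's formula and $\langle f'(\bar x),u\rangle\le0$,

$$
f(x_t)-f(\bar x)\le t^2a+o(t^2),\qquad g(x_t)-y_t=t^2b+o(t^2),
$$

where

$$
a=\langle f'(\bar x),w\rangle+\tfrac12f''(\bar x)[u,u],\qquad b=g'(\bar x)w-z+\tfrac12g''(\bar x)[u,u].
$$

Apply (5) at $x_t$, bounding the infimum (4) from above by the choice $p=g(x_t)-y_t$. Dividing by $t^2$ and letting $t\downarrow0$, we obtain

$$
a+\langle\mu,b\rangle+\rho\|b\|\ge\gamma\|u\|^2 .
$$

Both $a$ and $b$ are affine in $(w,z)$. Hence the pairs $(a+\langle\mu,b\rangle-\gamma\|u\|^2,\ b)$, for $(w,z)\in X\times Y$, form a convex set to which Lemma 3.1 applies. With $\nu=\mu+\eta\in B(\mu,\rho)$ it gives $a+\langle\nu,b\rangle\ge\gamma\|u\|^2$, that is,

$$
\Big\langle\frac{\partial L}{\partial x}(\bar x,\nu),w\Big\rangle-\langle\nu,z\rangle+q_\nu(u)\ge\gamma\|u\|^2\qquad\forall(w,z)\in X\times Y.
$$

A linear form that is bounded below on a cone is nonnegative on it, so $\nu\in\mathcal M(\bar x)$ by (3). Taking $(w,z)=(0,0)$ completes the proof of (9). $\square$

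## 5. Further consequences

The proof of the main result is now complete. We note two statements that follow from the same arguments.

### 5.1. Intermediate exponents

Formula (4) makes sense for the exponents $1<s<2$, which are left aside in [3].

**Proposition 5.1.** *The first items of Theorems 4.1 and 4.2 remain true with any $s\in(1,2]$ in place of $s=2$.*

**Proof.** In Theorem 4.1, subtracting (7) with $\nu=\mu$ from (6) gives $k\|p_k\|^s<c\,t_k^2$. This implies (8), because $t_k\le1$ and $s\le2$. In Theorem 4.2 we may keep $\rho=0$, because $\|g(x_t)-y_t\|^s=O(t^{2s})=o(t^2)$ for $s>1$. The other steps are unchanged. $\square$

Sufficiency fails for $s>2$. For the problem of minimizing $-x^2$ over $\Omega=\mathbb R$ subject to $x=0$, SOSC holds at the origin for $\mu=0$. However, $\bar L_s(x;0,r)=-x^2+\frac rs|x|^s$ is negative for small $x\ne0$.

### 5.2. Penalty threshold for the sharp Lagrangian

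Bounds on exact penalty parameters in terms of multiplier norms are classical; see [11] and [4, Theorem 3.113]. In the present setting they take the following form.

**Proposition 5.2.** *Let $\bar x$ be feasible for (1), $s=1$, $\mu\in\mathbb R^m$ and $r>0$. Consider the condition*

$$
\mathcal M(\bar x)\cap B(\mu,r)\neq\emptyset\quad\text{and}\quad\max_{\nu\in\mathcal M(\bar x)\cap B(\mu,r)}q_\nu(u)>0\quad\forall u\in\mathcal C(\bar x)\setminus\{0\}. \tag{10}
$$

*If (5) holds for some $\gamma>0$, then (10) holds. Conversely, if (10) holds and $r'>r$, then (5) holds with penalty parameter $r'$ and some $\gamma>0$.*

**Proof.** The first assertion follows from (9). If the second fails, we obtain sequences as in the proof of Theorem 4.1, with $r'\|p_k\|$ in place of $k\|p_k\|^s$ in (6). Subtracting (7) gives, for each $\nu\in\mathcal M(\bar x)\cap B(\mu,r)$,

$$
(r'-r)\|p_k\|+q_\nu(x_k-\bar x)<o(1)\,t_k^2 .
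$$

Any one such $\nu$ shows that $t_k>0$ and $p_k=O(t_k^2)$. As before, a subsequence of $(x_k-\bar x)/t_k$ converges to some $u\in\mathcal C(\bar x)\setminus\{0\}$. The same inequality then gives $q_\nu(u)\le0$ for every such $\nu$, contrary to (10). $\square$

One cannot take $r'=r$ in general. For the problem of minimizing $-x-x^2$ over $\Omega=\mathbb R$ subject to $x=0$, we have $\mathcal M(0)=\{1\}$ and $\mathcal C(0)=\{0\}$. So (10) holds with $\mu=0$ and $r=1$, while $\bar L_1(x;0,1)=-x^2$ for $x>0$.

## 6. Final remarks

Both characterizations in [3] follow from definition (4) without an auxiliary cone program, second-order tangent sets or generalized derivatives. The proof also shows why the two Lagrangians lead to different conditions. Along a critical parabola the residual is $O(t^2)$. The quadratic penalty is then negligible at second order, so the multiplier must be $\mu$ itself. The sharp penalty contributes at exactly that order, which allows the multiplier to vary with the direction inside $B(\mu,r)$.
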